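\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textit{Proof.} }{\hfill$\square$\medskip}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large Simpler Proofs of Testable Implications of\\
Multiple Equilibria in Discrete Games}\bigskip

Abstract\medskip
\end{center}

We give short, self-contained proofs of the three propositions of de Paula
and Tang (2020) on detecting multiple equilibria when private types are
correlated. In static games, we order the equilibria by comparing best
responses as sets. This signs the covariance of choices across games without
single crossing, indifference of marginal types, or finiteness of the set of
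equilibria. In dynamic games, we compute one probability in the order in
which play unfolds. Both ranks in the formula for the number of equilibria
can be read from the resulting expression.

\section{Introduction}

Empirical models of entry, investment and household behavior often treat
observed choices as equilibrium play in a game with private information.
Two-step estimators of these models start from conditional choice
probabilities (CCPs) pooled over many games. If the games follow different
equilibria, the pooled CCPs need not belong to any equilibrium. When types
are independent, de Paula and Tang (2012) detect this problem from the
correlation between choices within a game.

De Paula and Tang (2020), henceforth DT, allow types to be correlated. Their
main results are three propositions. The first two show that the covariance
between choices in two different static games reveals multiplicity and, with
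two players, the sign of the interaction. The third gives the number of Markov
Perfect Equilibria (MPE) in a sample of dynamic games as
$[\rank(\mathbf{P})]^2/\rank(\tilde{\mathbf{P}})$, for two observable matrices
of choice probabilities. We prove all three, keeping their numbering. The
results and testing designs are due to DT, whose proofs are the only earlier
ones we know.

In the first part of the paper we consider static games. Inside a covariance
across games, each choice can be replaced by its CCP, one at a time. This
proves Proposition 2. For Proposition 1, DT order the equilibria by studying
marginal types, using single crossing, finiteness and a separate argument for
ties. We observe that raising one player's threshold moves the gain of every
type of the opponent in the same direction. The opponent's best responses are
therefore nested, and none of those steps is needed.

In the second part we consider dynamic games. DT derive a separate mixture
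representation for each matrix. For the second matrix they condition on
present and future unobserved states, and then remove conditioning variables
from three factors. We multiply transition probabilities forward in time, so
the definition of the model is the only justification required. This gives
$\tilde{\mathbf{P}}$, and summing the same expression gives $\mathbf{P}$. The
last step, finding the rank of a sum of outer products, is common to both
proofs. The saving lies in reaching that step.

Section 2 treats static games and Section 3 treats dynamic games. Each ends
with an account of the ideas we borrow. No cited result is used in a proof.

\bigskip

\noindent\textbf{Notation}. We write $C(\cdot,\cdot)$ and
$C(\cdot,\cdot\mid\cdot)$ for covariance and conditional covariance, and
$\mathbf{1}\{\cdot\}$ for an indicator. A function on a finite set is
identified with a column vector.

\section{Multiple Monotone Equilibria in Static Games}

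\subsection{The model}

Finitely many players simultaneously choose $D_i\in\{0,1\}$. Player $i$ gains
$v_i(D_{-i},X)+\epsilon_i$ from choosing $1$ rather than $0$. The state $X$ is
public and recorded in the data. The types $\epsilon_i\in\mathbb{R}$ are
private and may be correlated. An \emph{equilibrium} at state $x$ is a vector
of thresholds $t$ such that the strategies
$D_k=\mathbf{1}\{\epsilon_k\geq t_k\}$ satisfy
\begin{equation}
\mathbf{1}\{e\geq t_i\}
=\mathbf{1}\bigl\{e+E[v_i(D_{-i},x)\mid\epsilon_i=e,X=x]\geq0\bigr\}
\quad\text{for all }i\text{ and }e. \label{eq:bne}
\end{equation}
Strategy profiles that agree almost surely count as one equilibrium, and we
fix one threshold vector to represent each.\footnote{No data could tell such
profiles apart. If each type has full support, distinct threshold vectors are
always distinct equilibria.} DT's Assumptions 1 and 2 (bounded payoff indices,
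a bounded density and single crossing) ensure that an equilibrium exists, by
Athey (2001). We do not use them, because the propositions concern data
generated by equilibrium play.

Fix two different games $m$ and $n$ with the same payoff functions and the
same distribution of types given states. Let $T_m$ be the equilibrium selected
in game $m$, so that $D_{i,m}=\mathbf{1}\{\epsilon_{i,m}\geq T_{i,m}\}$, and
likewise for $n$. For players $i$ and $j$, write
\[
\phi_{i,m}\equiv E(D_{i,m}\mid T_m,X_m),\qquad
\phi_{j,n}\equiv E(D_{j,n}\mid T_n,X_n),\qquad
\mathbf{X}\equiv(X_m,X_n).
\]

\begin{assumption}\label{as:ci}
Given $(T_m,X_m)$, the type $\epsilon_{i,m}$ is independent of
$(\epsilon_{j,n},T_n,X_n)$. The same holds with $(i,m)$ and $(j,n)$
interchanged.
\end{assumption}

This is the condition supplied by DT's Assumptions 3 and 5.\footnote{As
printed, those assumptions cover $i\neq j$. DT's Proposition 2 also allows
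$i=j$, and its proof uses the same condition in that case. The condition
cannot be omitted there. Let $v_k\equiv0$ for all $k$, let types be
independent standard normals across players, and let $\epsilon_m=\epsilon_n$.
Then the equilibrium is unique, but $C(D_{i,m},D_{i,n})=1/4$.} It implies that
$D_{i,m}-\phi_{i,m}$ has mean zero given
$(\epsilon_{j,n},T_m,T_n,\mathbf{X})$, and these variables determine
$D_{j,n}$. Likewise, $D_{j,n}-\phi_{j,n}$ has mean zero given
$(T_m,T_n,\mathbf{X})$, and these variables determine $\phi_{i,m}$. Therefore
\begin{equation}
C(D_{i,m},D_{j,n}\mid\mathbf{X})
=C(\phi_{i,m},D_{j,n}\mid\mathbf{X})
=C(\phi_{i,m},\phi_{j,n}\mid\mathbf{X}). \label{eq:cov}
\end{equation}

\subsection{The sign of the covariance in a two-player game}

Let there be two players $i$ and $j$. Let both games have the same fixed
state, which we omit, and let $\mathcal{T}$ be the set of equilibria. As in
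DT, the interaction effects $\Delta_k\equiv v_k(1)-v_k(0)$, $k=i,j$, have a
common sign $\kappa$. If $\kappa=0$ the equilibrium is unique, so we take
$\kappa=\pm1$. Write $t\leq t'$ when $t_i\leq t_i'$, and let
$p_k(t)\equiv\Pr\{\epsilon_k<t_k\}$.

\begin{lemma}\label{lm:order}
If $t\leq t'$ are distinct equilibria, then $p_i(t)<p_i(t')$ and
$\kappa p_j(t)<\kappa p_j(t')$.
\end{lemma}

\begin{proof}
By (\ref{eq:bne}), the types of player $j$ who choose $0$ form the set
\[
\bigl\{e:\ e+v_j(0)+\Delta_j\Pr\{\epsilon_i\geq t_i\mid\epsilon_j=e\}<0\bigr\}.
\]
As $t_i$ rises, this set grows if $\kappa=1$ and shrinks if $\kappa=-1$. So
both inequalities hold weakly. If either were an equality, that player's two
threshold strategies would agree almost surely. The opponent's best responses
would then agree almost surely too, giving $t=t'$.
\end{proof}

In particular, $\leq$ is a total order on $\mathcal{T}$, and both thresholds
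are monotone functions of $p_i(t)$, and also of $p_j(t)$. Following DT, call
the two games \emph{adjacent} if $T_m$ and $T_n$ are not independent. This can
happen only when the data contain multiple equilibria.

\begin{assumption}\label{as:mes}
(i) If $h$ is bounded and nondecreasing on $\mathcal{T}$, then so is
$t\mapsto E[h(T_n)\mid T_m=t]$. (ii) In each game, the types are independent
of the selected equilibrium.
\end{assumption}

This is DT's Assumption 4.\footnote{DT write ``increasing'' and take
$\mathcal{T}$ finite. If the word is read strictly, their condition still
implies (i): apply it to $h(t)+\eta t_i$ and let $\eta\downarrow0$. So the
proposition covers both readings.}

\begin{proposition}\label{pn:sign}
Under Assumptions \ref{as:ci} and \ref{as:mes}, if games $m$ and $n$ are
adjacent, then $C(D_{i,m},D_{j,n})$ is nonzero and has the sign of
$v_i(1)-v_i(0)$.
\end{proposition}

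\begin{proof}
Let $Y\equiv p_i(T_m)$ and $Z\equiv\kappa p_j(T_n)$. By Assumption
\ref{as:mes}(ii), $\phi_{i,m}=1-Y$ and $\phi_{j,n}=1-\kappa Z$. Write
$Y=-1+\int_{-1}^{1}\mathbf{1}\{Y>y\}\,dy$, and likewise for $Z$. Then
(\ref{eq:cov}) gives
\begin{equation}
\kappa\,C(D_{i,m},D_{j,n})=C(Y,Z)
=\int_{-1}^{1}\!\int_{-1}^{1}
C\bigl(\mathbf{1}\{Y>y\},\mathbf{1}\{Z>z\}\bigr)\,dy\,dz. \label{eq:layers}
\end{equation}
By Lemma \ref{lm:order} and Assumption \ref{as:mes}(i), $\Pr\{Z>z\mid Y\}$ is
nondecreasing in $Y$. Conditioning on $Y>y$ therefore cannot make $Z>z$ less
likely, so the integrand is nonnegative. Since $Y$ determines $T_m$ and $Z$
determines $T_n$, adjacency makes $Y$ and $Z$ dependent. Hence the integrand
is positive at some point and, by right continuity, on a small square.
\end{proof}

\subsection{Testable implications with states and many players}

Return to the model of Section 2.1. The null hypothesis is that $(T_m,T_n)$ is
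degenerate given each value of $\mathbf{X}$. Under the alternative, DT impose
the following condition (their Assumption 6) on some pair of players $i,j$.

\begin{assumption}\label{as:ces}
For some $(x,x')$, $C(\phi_{i,m},\phi_{j,n}\mid\mathbf{X}=(x,x'))\neq0$.
\end{assumption}

\begin{proposition}\label{pn:static}
Let $i,j$ be any players, possibly equal, who satisfy Assumption \ref{as:ci}.
The null implies $C(D_{i,m},D_{j,n}\mid\mathbf{X})=0$. If Assumption
\ref{as:ces} holds for $i,j$, this covariance is nonzero at $(x,x')$.
\end{proposition}

\begin{proof}
The last term of (\ref{eq:cov}) vanishes under the null, because
$\phi_{i,m}$ is then constant given $\mathbf{X}$. Assumption \ref{as:ces} says
that the same term is nonzero at $(x,x')$.
\end{proof}

\subsection{Relation to literature}

DT obtain the equality of the outer terms in (\ref{eq:cov}) from the law of
total covariance, by showing that one component vanishes and simplifying the
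other. Our Lemma \ref{lm:order} takes the place of their Lemma 1. Comparing
best responses type by type is a standard device for games with strategic
complementarities; see Vives (1990). Here it directly gives a strict order on
the CCPs, which are the quantities that enter the covariance.

Formula (\ref{eq:layers}) is the identity of Hoeffding (1940). The argument
after it is that of Lehmann (1966), who showed that positively quadrant
dependent variables are uncorrelated only if they are independent. At this
point DT cite a covariance inequality of Schmidt (2003) for monotone
functions. If Assumption \ref{as:mes}(i) is read weakly, a strict sign needs
a further argument, since independent selections also satisfy that condition.
Formula (\ref{eq:layers}) gives the sign and its strictness together.

\section{Multiple Equilibria in Dynamic Games}

\subsection{The model}

In each period $t$, finitely many players observe a common state
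$(X_t,\xi_t)$ and their own private shocks $\epsilon_{i,t}$. They then choose
actions $D_{i,t}$ from a finite set. The data record $X_t$ and the action
profile $D_t$, but not $\xi_t$, which takes $K$ values. As in DT, the process
obeys two time-invariant rules.
\begin{enumerate}
\item[(a)] Given the current state and the entire past, the shocks are
independent across players, with distributions that depend only on the current
state.
\item[(b)] Given everything up to and including period $t$, the next state has
distribution $f(\cdot\mid X_t,\xi_t,D_t)$.
\end{enumerate}
An MPE is a profile of strategies
$D_{i,t}=\sigma_i(X_t,\xi_t,\epsilon_{i,t})$, each of which maximizes expected
discounted payoffs against the others. Only the form of these strategies
matters below. The next condition is DT's Assumption 7.

\begin{assumption}\label{as:fix}
Each game selects one MPE $\mu$ and, given $\mu$, evolves according to (a),
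(b) and the strategies of $\mu$ in every period.
\end{assumption}

Let $M<\infty$ be the number of equilibria selected with positive probability.
From now on $m$ indexes these equilibria, and $P_m$ denotes probability given
$\mu=m$.

\subsection{Counting equilibria}

Following DT, we first omit $X_t$. We fix $t\geq2$ and maintain, as they do,
that all $MK^2$ values $(m,k,l)$ of $(\mu,\xi_t,\xi_{t+1})$ have positive
probability. Split the players into groups $A$ and $B$, with action profiles
$D_{A,t}$ and $D_{B,t}$. The two observable matrices are
\begin{align*}
\mathbf{P}[d_A,d_B]&\equiv\Pr\{D_{A,t}=d_A,\ D_{B,t}=d_B\},\\
\tilde{\mathbf{P}}[(a,b),d]&\equiv\Pr\{D_{A,t-1}=a,\ D_t=d,\ D_{B,t+1}=b\},
\end{align*}
where $d=(d_A,d_B)$. Let $q^A_{mk}$ and $q^B_{mk}$ be the CCP vectors of the
two groups in equilibrium $m$ and state $k$. By (a), they are the same in
every period. Define
\begin{align*}
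\tilde q_{mkl}(a,b)&\equiv P_m(D_{A,t-1}=a\mid\xi_t=k)\,q^B_{ml}(b),\\
q_{mkl}(d)&\equiv P_m(D_t=d\mid\xi_t=k,\ \xi_{t+1}=l).
\end{align*}

\begin{assumption}\label{as:rank}
Each of the four families $(q^A_{mk})_{m,k}$, $(q^B_{mk})_{m,k}$,
$(\tilde q_{mkl})_{m,k,l}$ and $(q_{mkl})_{m,k,l}$ is linearly independent.
\end{assumption}

These families are the columns of DT's matrices $Q_A$, $Q_B$, $\tilde Q$ and
$Q$, so Assumption \ref{as:rank} follows from their Assumptions 8 and 9.

\begin{proposition}\label{pn:dynamic}
Under Assumptions \ref{as:fix} and \ref{as:rank}, $\rank(\mathbf{P})=MK$ and
$\rank(\tilde{\mathbf{P}})=MK^2$. Hence
$M=[\rank(\mathbf{P})]^2/\rank(\tilde{\mathbf{P}})$.
\end{proposition}

\begin{proof}
Let $\alpha_{mk}(a)\equiv\Pr\{\mu=m,\ D_{A,t-1}=a,\ \xi_t=k\}$. After this
event the players act, the state moves, and group $B$ acts again. So (a) and
(b) give
\begin{equation}
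\tilde{\mathbf{P}}[(a,b),d]=\sum_{m,k,l}\alpha_{mk}(a)\,
\Bigl[q^A_{mk}(d_A)\,q^B_{mk}(d_B)\,f(l\mid k,d)\Bigr]\,q^B_{ml}(b).
\label{eq:forward}
\end{equation}
The bracket equals $P_m(D_t=d,\ \xi_{t+1}=l\mid\xi_t=k)$, so as a vector in
$d$ it is a positive multiple of $q_{mkl}$. The product of the other two
factors, as a vector in $(a,b)$, is a positive multiple of $\tilde q_{mkl}$.
Summing (\ref{eq:forward}) over $a$ and $b$, and using
$\sum_l f(l\mid k,d)=1$, leaves
\[
\mathbf{P}[d_A,d_B]
=\sum_{m,k}\Pr\{\mu=m,\ \xi_t=k\}\,q^A_{mk}(d_A)\,q^B_{mk}(d_B).
\]
By Assumption \ref{as:rank}, each matrix thus has the form $UV^{\top}$, where
$U$ and $V$ each have $J$ columns and these are linearly independent. Here
$J=MK^2$ for $\tilde{\mathbf{P}}$ and $J=MK$ for $\mathbf{P}$. Such a product
has rank $J$, since $V^{\top}$ maps onto $\mathbb{R}^J$ and $U$ is one-to-one.
\end{proof}

The proof allows the distribution of $\xi_t$ to vary across equilibria and
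over time. The next two subsections show that it also covers the extensions
that DT discuss after their proposition.

\subsection{Extension: observed states and counts of choices}

With an observed state, fix $X_t=x$ and $X_{t+1}=x'$. In (\ref{eq:forward}),
add $X_t=x$ to the event defining $\alpha_{mk}$, replace $f(l\mid k,d)$ by
$f(x',l\mid x,k,d)$, and evaluate each CCP at the state of its own period. To
obtain $\mathbf{P}$, sum over $x'$ as well. (For continuous states, use
densities and integrals.) Conditioning on the observed states multiplies each
matrix by a positive constant. So Proposition \ref{pn:dynamic} holds whenever
the support and rank conditions hold at these states.

With binary choices and many players, one may record only how many members of
each group choose $1$. This adds together rows of $U$, and rows of $V$, and
preserves the form $UV^{\top}$. The two ranks remain $MK$ and $MK^2$ provided
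the aggregated columns are linearly independent.

\subsection{Extension: two players and five periods}

For two players with binary choices, DT use a finite-valued summary $W_t$ of
$(D_t,X_t)$ and fix $W_2=\bar w_2$ and $W_4=\bar w_4$. Their calculation takes
$(W_t,\xi_t)$ to have the Markov property at these two periods under each
equilibrium, and we assume the same. It follows from (a) and (b) when $X_t$ is
finite-valued and $W_t=(D_t,X_t)$.

Now let
$\alpha_{mk}(w_1)\equiv\Pr\{\mu=m,\ W_1=w_1,\ W_2=\bar w_2,\ \xi_2=k\}$, and
let $l$ denote the value of $\xi_4$. Multiplying forward in time gives
\begin{align*}
\Pr\{w_1,\bar w_2,w_3\}
&=\sum_{m,k}\alpha_{mk}(w_1)\,\bigl[P_m(w_3\mid\bar w_2,k)\bigr],\\
\Pr\{w_1,\bar w_2,w_3,\bar w_4,w_5\}
&=\sum_{m,k,l}\alpha_{mk}(w_1)\,
\bigl[P_m(w_3,\bar w_4,l\mid\bar w_2,k)\bigr]\,P_m(w_5\mid\bar w_4,l).
\end{align*}
Index the columns by $w_3$, and the rows by $w_1$ in the first line and by
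$(w_1,w_5)$ in the second. Each line is then a product $UV^{\top}$, with the
brackets forming $V$ and the other factors forming $U$. DT's rank conditions
say that these matrices have linearly independent columns. The ranks are again
$MK$ and $MK^2$.

\subsection{Related literature}

Kasahara and Shimotsu (2014) study the rank of a matrix of joint probabilities
as a bound on the number of mixture components. Xiao (2018), Aguirregabiria
and Mira (2019) and Luo, Xiao and Xiao (2022) treat equilibrium selection as a
latent variable in such a mixture. The partition of the history that yields a
second rank $MK^2$, and so separates $M$ from $K$, is due to DT. Up to
scaling, the factors in Sections 3.2 and 3.4 are also theirs. In the
five-period case they reach these factors by conditioning on $(\xi_2,\xi_4)$,
applying Bayes' rule twice and canceling the denominators.

Expression (\ref{eq:forward}) is the usual forward calculation for a hidden
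Markov model, as in Rabiner (1989), here with transitions that depend on
actions. Khrulkov, Novikov and Oseledets (2018) also arrange a chain of
factors as a matrix with alternate positions indexing rows and columns, in
order to bound tensor ranks from below.

\section{Concluding Remarks}

The proofs show how little of the game is needed for each implication.
Optimal behavior enters only in Lemma \ref{lm:order}, where it links the sign
of the covariance to the sign of the interaction. Propositions
\ref{pn:static} and \ref{pn:dynamic} use only the form of the strategies and
the stated conditions on the distribution of the data. They therefore apply
equally when the strategy profiles mixed in a sample are not equilibria.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\item Aguirregabiria, V. and P. Mira (2019): ``Identification of Games of
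Incomplete Information with Multiple Equilibria and Unobserved
Heterogeneity,'' \emph{Quantitative Economics}, 10, 1659--1701.
\item Athey, S. (2001): ``Single Crossing Properties and the Existence of Pure
Strategy Equilibria in Games of Incomplete Information,''
\emph{Econometrica}, 69, 861--889.
\item de Paula, \'A. and X. Tang (2012): ``Inference of Signs of Interaction
Effects in Simultaneous Games with Incomplete Information,''
\emph{Econometrica}, 80, 143--172.
\item de Paula, \'A. and X. Tang (2020): ``Testable Implications of Multiple
Equilibria in Discrete Games with Correlated Types,'' CeMMAP Working Paper
CWP56/20, arXiv:2012.00787.
\item Hoeffding, W. (1940): ``Ma\ss stabinvariante Korrelationstheorie,''
\emph{Schriften des Mathematischen Instituts und des Instituts f\"ur
Angewandte Mathematik der Universit\"at Berlin}, 5, 181--233.
\item Kasahara, H. and K. Shimotsu (2014): ``Non-parametric Identification and
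Estimation of the Number of Components in Multivariate Mixtures,''
\emph{Journal of the Royal Statistical Society, Series B}, 76, 97--111.
\item Khrulkov, V., A. Novikov and I. Oseledets (2018): ``Expressive Power of
Recurrent Neural Networks,'' \emph{International Conference on Learning
Representations}, arXiv:1711.00811.
\item Lehmann, E. L. (1966): ``Some Concepts of Dependence,'' \emph{Annals of
Mathematical Statistics}, 37, 1137--1153.
\item Luo, Y., P. Xiao and R. Xiao (2022): ``Identification of Dynamic Games
with Unobserved Heterogeneity and Multiple Equilibria,'' \emph{Journal of
Econometrics}, 226, 343--367.
\item Rabiner, L. R. (1989): ``A Tutorial on Hidden Markov Models and Selected
Applications in Speech Recognition,'' \emph{Proceedings of the IEEE}, 77,
257--286.
\item Schmidt, K. D. (2003): ``On the Covariance of Monotone Functions of a
Random Variable,'' working paper, Technische Universit\"at Dresden.
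\item Vives, X. (1990): ``Nash Equilibrium with Strategic
Complementarities,'' \emph{Journal of Mathematical Economics}, 19, 305--321.
\item Xiao, R. (2018): ``Identification and Estimation of Incomplete
Information Games with Multiple Equilibria,'' \emph{Journal of Econometrics},
203, 328--343.
\end{list}

\end{document}
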